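\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}
\title{Source Pacing and Greedy Scheduling in Packet Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the sources of a packet network can make every greedy scheduling protocol stable by {\em pacing}, that is, by choosing when each packet enters the network. Paths are given and have at most $d$ hops. Each hop consists of $c$ parallel links that share one queue, and an adversary may load it to a fraction $r<1$ of its capacity.

We find a sharp threshold. For fixed $r$ and $d\to\infty$, pacing succeeds on all networks when $c$ is above $(1+o(1))\ln d/(r-1-\ln r)$, and it fails on some network when $c$ is below $(1-o(1))$ times the same quantity. Above the threshold, a centralized on-line policy gives polynomial delays. Below it, we construct a centralized greedy protocol under which the backlog grows linearly for every choice of release times. Feedback, coordination and knowledge of the future are then of no help to the sources. For ordinary links ($c=1$) this happens at every rate $r>0$, on a network of size polynomial in $1/r$.

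The main tool turns any 0/1 packing system into a network and a greedy protocol. The capacity of the network is governed by the fractional packing, while its throughput exceeds the best integral packing by at most $6c$.
\end{abstract}

\section{Introduction}

A network can be unstable although none of its links is overloaded and no link idles while a packet waits. The usual remedy is to install a better scheduler at the links. It is natural to ask how much can be repaired from the sources, leaving the schedulers as they are.

Andrews, Fern\'andez, Goel and Zhang~\cite{AFGZ} considered sources that choose {\em routes}. They gave a network on which no choice of routes makes FIFO stable. They also proved that on a ring with parallel links, a good choice of routes makes every greedy protocol stable. Their polynomial-delay scheduler uses a second power of the sources, since it holds each packet back before sending it. However, it also relies on the links to obey deadlines. We study this second power by itself. Can holding packets at the sources make every greedy protocol stable on an arbitrary network? If parallel links help, how many are needed?

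We work in the Adversarial Queueing Model~\cite{BKRSW,AAFKLL} with uniform capacities~\cite{BOR}. A {\em channel} is a group of $c$ parallel directed links fed from one unbounded queue. In each step it forwards at most $c$ packets, which are available at their next channels in the following step. A protocol is {\em greedy} if a channel with $q$ waiting packets always forwards $\min\{q,c\}$ of them. The network has $m$ channels. The adversary gives each packet a simple path of at most $d$ channels. Its injections are {\em $(w,r)$-admissible} if, in every interval of $T\ge w$ steps, it injects at most $rcT$ packets that need any one channel. The case $c=1$ is the standard model.

An injected packet stays outside the network until a {\em pacing policy} releases it into the queue of its first channel. The {\em backlog} is the number of packets injected and not yet delivered, including those held at the sources. The system is {\em stable} if the backlog is bounded. We say that a protocol {\em defeats pacing at rate $r$} on a network if, for some $w$ and some $(w,r)$-admissible injections, the backlog grows linearly with time for {\em every} choice of release times. This rules out all policies at once, including window flow control, random delays and off-line planning by a coordinator who knows the protocol.

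\subsection{Limiting the Throughput of a Greedy Network}

\paragraph{Our result.}
The sources can always make the scheduler irrelevant by releasing packets so that none of them ever waits. This requires an {\em integral} packing of packets into channels at each step, whereas admissibility promises only a {\em fractional} one. One would expect buffers to make up much of the difference. In Section~\ref{s:reduction} we show that they need not. Given a set system whose best integral packing with capacity $c$ has value $\alpha$, we build a network and a greedy protocol that deliver at most $\alpha+6c$ packets per step in the long run, however the packets are released.

For $c=1$ we obtain $n$ paths of length $O(n^8)$, no three of which share a link. Together they have room for $n/2$ packets per step, but they deliver at most $7$. The protocol is deterministic and on-line. It is designed for the purpose, and it uses global information.

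\paragraph{Relation to previous work.}
Nearest-To-Go~\cite{BKRSW} and FIFO~\cite{BGL} can be unstable at arbitrarily low rates, and FIFO can be unstable when each session obeys its own leaky bucket~\cite{Andrews}. In these examples the adversary decides when packets enter the network. In ours, that decision belongs to the side that wants stability.

The second half of our network is an $n$-path version of the examples of Kumar and Seidman~\cite{KS} and Rybko and Stolyar~\cite{RS}. It acts as a {\em virtual station} in the sense of Dai and Vande Vate~\cite{DV}. When service times depend on the class, effects of this kind are known to reduce throughput even in closed networks~\cite{HN}. With unit packets, the sources can try to interleave their traffic so finely that the long queues behind these effects never form. The first half of our network prevents this for all release patterns.

\subsection{The Number of Parallel Links Needed for Stability}

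\paragraph{Our result.}
For $0<r<1$ let
$$
I(r)=r-1-\ln r .
$$
For fixed $r$ and large $d$, the critical number of parallel links is
\begin{equation}\label{eq:threshold}
c=(1+o(1))\,\frac{\ln d}{I(r)} .
\end{equation}
In Section~\ref{s:few} we show that below this value some greedy protocol defeats pacing on a network with $O(d\log d)$ channels. In Section~\ref{s:many} we show that above it a centralized on-line policy gives polynomial delays, on every network and under every greedy protocol. The coefficient $1/I(r)$ is about $2/(1-r)^2$ in heavy traffic.

We also treat fixed $c$. The largest rate at which pacing can be guaranteed to work is then between $\Omega(d^{-1/c})$ and $O(d^{-1/(c+7)})$.

\paragraph{Relation to previous work.}
For $c=1$, every greedy protocol is stable without pacing at rates up to $1/(d+1)$~\cite{LPR}. Schedules in which packets wait only at their sources are studied as {\em direct routing}~\cite{BMMS}, and a similar principle underlies the Fastpass system~\cite{Fastpass}. A dependence of the form $d^{1/c}$ is familiar from wormhole routing with $c$ virtual channels~\cite{CMS}. The lower bounds for direct and wormhole routing rely on buffers being absent or small, whereas our buffers are unbounded. Our positive result uses the standard method of random rounding with alterations; see~\cite{BKNS}. The main contribution is that, in the worst case, no use of the buffers improves on its leading constant.

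\subsection{Other Related Work}

Regulators placed {\em inside} a network can restore stability~\cite{Humes}, but they make the servers non-greedy. The deterministic local schedulers of Haeupler et al.~\cite{HPRSZ} likewise prescribe what the links do. Bramson~\cite{Bramson} proved that subcritical FIFO fluid networks of Kelly type are stable. In Section~\ref{s:fifo} we note a consequence of his theorem: for $c=1$, pacing stabilizes FIFO at every rate below $1$. Hence instability in the usual sense does not imply that a protocol defeats pacing.

\section{Limiting the Throughput of a Greedy Network}
\label{s:reduction}

Let $n\ge2$ and $M\ge1$, and let $S_1,\dots,S_M$ be subsets of $\{0,\dots,n-1\}$. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$ and $|x|=\sum_i x_i$. Define
$$
\alpha=\max\bigl\{\,|x| : x\in\{0,\dots,c\}^n,\ x(S_j)\le c \mbox{ for all } j\,\bigr\}.
$$
Our network has one path for each $i\in\{0,\dots,n-1\}$. The packets on this path form {\em session} $i$. We use the parameters
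\begin{equation}\label{eq:param}
B=8n^3,\qquad D=n^2B,\qquad K=nD .
\end{equation}
This section proves the following.

\begin{theorem}\label{t:reduction}
There exist a network with $n$ simple paths, each of at most $17n^6M$ channels, and a deterministic, on-line, centralized greedy protocol with these properties.
\begin{enumerate}
\item The set of sessions that use any one channel is some $S_j$ or has size at most two.
\item For every choice of release times and every multiple $T$ of $D$, at most $(\alpha+6c)T$ packets are delivered in the first $T$ steps.
\end{enumerate}
\end{theorem}

The network has two stages. The first ensures that nearly all traffic in excess of $\alpha$ leaves it during long intervals in which some session runs at full rate. The second uses such intervals to make the sessions take turns.

Time starts at step $0$. A channel is {\em private} if only one session uses it. Each shared channel has its own two end nodes, consecutive shared channels of a path are separated by private ones, and the paths have no other common nodes. Whenever the rules below leave a choice, packets are forwarded in order of release, with simultaneous releases in a fixed order.

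\subsection{The First Stage}

\paragraph{Network.}
Each path begins with one channel in each of the {\em layers} $0,1,\dots,L$, where $L=2KM$. Layer $0$ is private. The other layers are divided into $K$ consecutive {\em sweeps} of $2M$ layers. In layer $2j-1$ of each sweep, the sessions in $S_j$ share one channel. All other channels of this stage are private.

If a packet crosses layer $\ell$ in step $t$, its {\em slot} at that layer is $\sigma_\ell=t-\ell$. We put $\sigma_\ell=\infty$ if it never crosses. A packet that does not wait keeps its slot, so $0\le\sigma_0\le\dots\le\sigma_L$. At any layer, a session has at most $c$ packets in each finite slot.

{\em Block} $b$ is the set of slots $[bB,(b+1)B)$. A packet {\em enters} block $b$ at layer $\ell\ge1$ if $\sigma_{\ell-1}<bB\le\sigma_\ell$. A packet may enter several blocks at one layer, but it enters each block at most once.

\paragraph{Protocol.}
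The {\em owner} of block $b$ is the session with the most packets that enter $b$, summed over all layers. Ties go to the smallest index. During the slots of block $b$, every channel of the first stage gives priority to the owner.

This rule is not circular. What happens at all layers in the slots below $bB$ depends only on the releases before step $bB$ and on the owners of earlier blocks. These events determine which packets enter $b$. The protocol can therefore compute the owner of $b$ by simulation at the start of step $bB$, in time for its first use.

\paragraph{Analysis.}
We call a block {\em full} if some one session has $c$ packets in every slot of the block at layer $L$.

\begin{lemma}\label{l:fill}
Fewer than $ncB$ packets enter a block that is not full.
\end{lemma}
\begin{proof}
Fix a block. Let $u_\ell$ be the number of the owner's packets whose slot at layer $\ell$ lies in the block, and let $z_\ell$ be the number that enter the block at layer $\ell$. At layer $\ell\ge1$, the owner has $z_\ell$ packets left over when the block begins. Another $u_{\ell-1}$ arrive during the block, at most $c$ per slot.

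Suppose that in some slot of the block fewer than $c$ of the owner's packets are forwarded. Since the owner has priority, none of its packets is left waiting. Its later arrivals in the block are then forwarded at once, and so $u_\ell=u_{\ell-1}+z_\ell$. If there is no such slot, then $u_\ell=cB$. In both cases
$$
u_\ell=\min\{cB,\ u_{\ell-1}+z_\ell\}.
$$
It follows that $u_L\ge\min\{cB,\sum_\ell z_\ell\}$. If the block is not full then $u_L<cB$, and hence $\sum_\ell z_\ell<cB$. No session has more entering packets than the owner.
\end{proof}

\begin{lemma}\label{l:first}
Let $T$ be a multiple of $D$. At most $(\alpha+4c)T$ packets have a final slot $\sigma_L$ that is less than $T$ and lies in a block that is not full.
\end{lemma}
\begin{proof}
We cover these packets by three classes.

The first class consists of those with $\sigma_L-\sigma_0<D$. Say that a packet {\em rests} in a sweep if it has the same slot at all layers of the sweep. A packet of the first class rests in at least $K-D$ sweeps. Now fix a sweep and a slot, and let $x_i$ count the packets of session $i$ that rest there. Then $x_i\le c$ for all $i$ and $x(S_j)\le c$ for all $j$, so $|x|\le\alpha$. Only slots below $T$ are involved. Since $\alpha\le nc$, the size of the class is at most
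$$
\frac{K\alpha T}{K-D}=\alpha T+\frac{\alpha T}{n-1}\le(\alpha+2c)T .
$$

The second class consists of the packets that enter at least $n$ non-full blocks. These blocks are among the first $T/B$. By Lemma~\ref{l:fill}, the class has at most $(T/B)\cdot ncB/n=cT$ members.

The third class consists of the remaining packets. Divide the first $T/B$ blocks into $T/D$ groups of $n^2$ consecutive blocks. Consider a packet of the third class whose final slot lies in block $b$. As $\sigma_L-\sigma_0\ge n^2B$, it enters all of the blocks $b-n^2+1,\dots,b$. Fewer than $n$ of them are non-full. Thus $b$ is among the first $n$ non-full blocks of its group. A block contains the final slots of at most $ncB$ packets, so the class has at most $(T/D)\cdot n\cdot ncB=cT$ members.
\end{proof}

\subsection{The Second Stage}

\paragraph{Network.}
Session indices are now taken modulo $n$. For every ordered pair $i\ne j$ there is a channel $g(i,j)$, used by sessions $i$ and $j$. After layer $L$, session $i$ crosses its {\em gates}
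$$
g(i,i+1),\ g(i,i+2),\ \dots,\ g(i,i+n-1)
$$
in this order. It then crosses the channels $g(j,i)$, $j\ne i$, in any fixed order, and its path ends. One private channel lies between each two consecutive shared ones. The whole path has $L+4n-4\le17n^6M$ channels.

We number the positions along each path so that layer $L$ is position $0$. The last gate is then at position $a=2n-3$. A packet {\em arrives} in the step in which it crosses position $0$, and it {\em exits} in the step in which it crosses position $a$. Block $b$ corresponds to the interval of arrival steps $[bB+L,(b+1)B+L)$.

\paragraph{Protocol.}
The sessions take {\em turns} in the cyclic order $0,1,\dots,n-1$, starting at step $0$. During its turn, session $h$ has priority at all of its channels in the second stage. A turn that begins at step $t_0$ ends with the first step $t_1\ge t_0+2n$ in which fewer than $c$ packets of $h$ exit. The next turn begins at step $t_1+1$. If there is no such $t_1$, the turn lasts forever. For a turn that does end, we call step $t_1-a$ a {\em checkpoint} of $h$.

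\paragraph{Analysis.}
The priority rule has the following immediate consequence, for $p\ge0$.
\begin{itemize}
\item[$(*)$] If $c$ packets of $h$ cross position $p$ in step $t-1$, and step $t$ belongs to a turn of $h$, then $c$ packets of $h$ cross position $p+1$ in step $t$.
\end{itemize}

\begin{lemma}\label{l:turn}
Consider a turn of $h$ that begins at $t_0$.
\begin{enumerate}
\item For each $i\ne h$, at most $4nc$ packets of $i$ cross $g(i,h)$ during the turn.
\item If the turn ends at $t_1$, then fewer than $c$ packets of $h$ arrive in step $t_1-a$, and every packet of $h$ that arrives by that step exits by step $t_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Session $h$ has $c$ exits in every step from $t_0+2n$ up to, but not including, the last step of the turn. On its path, $g(i,h)$ lies between $2$ and $2n-2$ positions after the last gate. By $(*)$, it fills $g(i,h)$ in every step of the turn from $t_0+4n$ on. This proves the first claim.

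For the second, apply $(*)$ backwards from step $t_1$. For $p=a,a-1,\dots,0$ we find that fewer than $c$ packets of $h$ cross position $p$ in step $t_1-a+p$. These steps lie in the turn, because $a<2n$. Hence for $p\ge1$ no packet of $h$ is left waiting at position $p$ in that step. By induction on $p$, a packet that arrives by step $t_1-a$ crosses position $p$ by step $t_1-a+p$.
\end{proof}

An {\em off-period} of session $i$ is a maximal interval of steps outside its turns. It may precede the first turn of $i$, and it may be infinite.

\begin{lemma}\label{l:leak}
At most $4n^2c$ packets of session $i$ exit during any one of its off-periods.
\end{lemma}
\begin{proof}
First consider those packets that crossed the first gate before the off-period began. By Lemma~\ref{l:turn} they arrived after the checkpoint of the preceding turn of $i$. There are at most $ac$ of them.

Each of the others crosses all $n-1$ gates within the off-period. For such a packet, define $\tau(k)\in\{1,\dots,n-1\}$ so that it crosses $g(i,i+k)$ during the turn of $i+\tau(k)$. The gates and the turns come in the same order, so $\tau$ is a nondecreasing map of $\{1,\dots,n-1\}$ to itself. Such a map has a fixed point. Therefore the packet crosses some $g(i,h)$ during the turn of $h$. Each $h\ne i$ has at most one turn in the off-period, so Lemma~\ref{l:turn} allows at most $4n(n-1)c$ such packets. Finally, $a+4n(n-1)\le4n^2$.
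\end{proof}

Lemma~\ref{l:leak} says little when turns are short. Full blocks prevent the turns from cycling quickly.

\begin{lemma}\label{l:second}
Among the packets whose final slot lies in a given full block, at most $cB$ exit outside a turn of their own session.
\end{lemma}
\begin{proof}
Let $J$ be the corresponding interval of arrival steps. Some session has $c$ arrivals in every step of $J$. By Lemma~\ref{l:turn}, it has no checkpoint in $J$. The checkpoints of the sessions occur in cyclic order, so no session has two checkpoints in $J$.

Suppose a packet of $i$ exits in the off-period that follows exactly $k$ turns of $i$. If $k\ge1$, it arrived after the $k$th checkpoint of $i$, again by Lemma~\ref{l:turn}. It arrived before the next checkpoint of $i$, if there is one, since that checkpoint lies within the next turn of $i$. Thus $k$ is the number of checkpoints of $i$ that precede its arrival. This number takes at most two values on $J$. Applying Lemma~\ref{l:leak} to two off-periods of each session gives the bound $n\cdot2\cdot4n^2c=cB$.
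\end{proof}

\begin{proofof}{Theorem~\ref{t:reduction}}
The first property holds by construction. A packet delivered in the first $T$ steps has $\sigma_L<T$ and exits before step $T$. At most $cT$ such packets exit during a turn of their own session, since each step belongs to one turn. Of the others, at most $(T/B)\cdot cB=cT$ have their final slot in a full block, by Lemma~\ref{l:second}. At most $(\alpha+4c)T$ have it in a non-full block, by Lemma~\ref{l:first}. The sum is $(\alpha+6c)T$.
\end{proofof}

\paragraph{Remarks.}
Global information is used so that a single protocol works against all policies. Suppose instead that we fix the injections and a deterministic policy that observes the execution. We can then record the owners and the turns in advance. The same execution results if each channel simply follows a fixed timetable of session priorities.

\section{Instability with Few Parallel Links}
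\label{s:few}

We now apply Theorem~\ref{t:reduction} to set systems with an integrality gap.

\begin{lemma}\label{l:gap}
Suppose that $k\ge2$, that $|S_j|\le k$ for all $j$, and that $\alpha+6c<rcn/k$. Then the protocol of Theorem~\ref{t:reduction} defeats pacing at rate $r$.
\end{lemma}
\begin{proof}
Choose $\nu$ with $(\alpha+6c)/n<\nu<rc/k$. In each session, inject $\lfloor\nu t\rfloor$ packets during the first $t$ steps, for all $t$. Any $T$ consecutive steps bring at most $k(\nu T+1)$ packets for one channel. This is at most $rcT$ when $T\ge k/(rc-k\nu)$, so the injections are admissible. For any release times, the backlog after $t$ steps is at least $n(\nu t-1)-(\alpha+6c)(t+D)$.
\end{proof}

\subsection{A Fixed Number of Links}

\begin{theorem}\label{t:fixed}
Let $c\ge1$ and $7(c+1)/n<r<1$. There is a network consisting of $n$ paths, each of at most $17n^{c+7}$ channels, on which some greedy protocol defeats pacing at rate $r$.
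\end{theorem}
\begin{proof}
Take all subsets of size $k=c+1$, so that $M\le n^{c+1}$. If a nonnegative integer vector has $|x|>c$, then some $c+1$ of its coordinates sum to more than $c$. Hence $\alpha=c$, and Lemma~\ref{l:gap} applies.
\end{proof}

\paragraph{Remarks.}
In the ring of~\cite{AFGZ} the parallel links have separate queues and are labeled $1,\dots,c$. The algorithm there gives each packet one label for its entire journey. On general networks with given paths, no algorithm of this form works, even with pacing and for arbitrarily large $c$. To see this, take $c$ labeled copies of the single-link network of Theorem~\ref{t:fixed} and run our protocol in each. They deliver at most $7c$ packets per step, while the adversary can inject almost $rcn/2$.

\subsection{The Threshold}

\begin{theorem}\label{t:lower}
Fix $r,\eta\in(0,1)$, and let $d$ be sufficiently large. If $1\le c\le(1-\eta)\ln d/I(r)$, then there is a network with $O(d\log d)$ channels on which some greedy protocol defeats pacing at rate $r$, using paths of at most $d$ channels.
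\end{theorem}

We use a random set system. In the rest of this section, implied constants depend only on $r$ and $\eta$.

\begin{lemma}\label{l:random}
For every $c\ge1$ there is a set system that satisfies the hypotheses of Lemma~\ref{l:gap} and has $n=O(c)$ and $M=O(c^3e^{(1+\eta)I(r)c})$.
\end{lemma}
\begin{proof}
Let $H(y,p)=y\ln\frac yp+(1-y)\ln\frac{1-y}{1-p}$. Choose $0<\rho<r$ with $I(\rho)<(1+\eta)I(r)$. Since $H(\theta,\rho\theta)/\theta\to I(\rho)$ as $\theta\to0$, we can fix $\theta\in(0,1/2)$ and $p=\rho\theta$ such that
\begin{equation}\label{eq:theta}
H(\theta,p)/\theta\le(1+\eta)I(r)
\qquad\mbox{and}\qquad
(1+\theta)(1+6\theta)<r/\rho .
\end{equation}
Let $N=\lfloor c/\theta\rfloor+1$. Let $S$ contain each of $n$ elements independently with probability $p$, where $n$ is chosen below.

Fix a nonnegative integer vector $x$ with $|x|=N$. Let $s\le N$ be the size of its support, and let $j=\lceil\theta s\rceil$. By the standard entropy bound for binomial coefficients, $S$ contains exactly $j$ elements of the support with probability at least $e^{-sH(j/s,p)}/(s+1)$. The function $H(\cdot,p)$ is bounded on $[0,1]$ and has bounded derivative near $\theta$. Hence
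$$
sH(j/s,p)\le sH(\theta,p)+O(1)\le(1+\eta)I(r)c+O(1).
$$
Conditioned on this event, the $j$ elements form a uniformly random subset of the support. We may generate them by placing the support on a circle in random order and choosing one of the $s$ arcs of length $j$ at random. For each order, the average weight of an arc under $x$ is $jN/s\ge\theta N>c$. So the conditional probability that $x(S)>c$ is at least $1/s$. Altogether,
$$
\Pr[x(S)>c]\ \ge\ \pi:=\kappa\,c^{-2}e^{-(1+\eta)I(r)c}
$$
for a constant $\kappa>0$ that does not depend on $x$, $n$ or $c$.

Let $k=(1+\theta)pn$. A Chernoff bound gives $\Pr[|S|>k]\le e^{-\theta^2pn/3}$. Take $n$ to be a large enough constant multiple of $c$ that this is at most $\pi/2$ and that $k\ge2$. For each $x$, the set $S$ then satisfies both $x(S)>c$ and $|S|\le k$ with probability at least $\pi/2$.

Draw $\lceil2(n+N)/\pi\rceil$ independent sets, and discard those larger than $k$. There are at most $2^{n+N}$ vectors $x$ with $|x|=N$. Each of them satisfies all the remaining constraints with probability at most $e^{-(n+N)}$. So for some outcome none does. Any feasible vector of larger sum could be reduced to one of sum $N$, and therefore $\alpha\le N-1\le c/\theta$. By~(\ref{eq:theta}),
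$$
\alpha+6c\le\frac{(1+6\theta)c}{\theta}<\frac{rc}{(1+\theta)\rho\theta}=\frac{rcn}{k}.
$$
\end{proof}

\begin{proofof}{Theorem~\ref{t:lower}}
Apply Lemma~\ref{l:gap} to the system of Lemma~\ref{l:random}. The length of each path is at most
$$
17n^6M=O\bigl(c^9e^{(1+\eta)I(r)c}\bigr)=O\bigl(d^{\,1-\eta^2}\ln^9d\bigr),
$$
which is less than $d$ for large $d$. The number of paths is $n=O(\log d)$.
\end{proofof}

\section{Stability with Many Parallel Links}
\label{s:many}

In this section a coordinator sees all packets injected so far and chooses their release times. We show that it can keep every packet from waiting inside the network.

\begin{theorem}\label{t:upper}
Let $0<r<R<1$ and $\delta=1-r/R$. Suppose that
\begin{equation}\label{eq:cond}
d\,e^{-cI(R)}\le\delta/4 .
\end{equation}
Then every network has a centralized on-line pacing policy with the following guarantee. For all $(w,r)$-admissible injections on paths of at most $d$ channels, and under every greedy protocol, each packet is delivered within $O(w+m^2c^2d^3\ln(2m)/\delta^3)$ steps of its injection.
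\end{theorem}

The {\em congestion} of a set of packets is the largest number of them that need one channel. An assignment of release times is {\em direct} if, when all packets move without waiting, no channel is used by more than $c$ of them in one step. Starting from an empty network, every greedy protocol moves the packets in exactly this way. Let
$$
C_*=32mc^2d^2\ln(2m)/\delta^2 .
$$

\begin{lemma}\label{l:round}
Assume~(\ref{eq:cond}), and consider a set of packets with congestion at most $C$, where $C\ge C_*$. Some subset has a direct assignment to $\lceil C/(Rc)\rceil$ consecutive release steps, such that the other packets have congestion at most $\delta C/2$.
\end{lemma}
\begin{proof}
Give each packet an independent, uniformly random release step. This determines at most $d$ pairs (channel, step) that it would use. Reject the packet if at least $c$ others would use one of these pairs. The assignment of the packets not rejected is direct.

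The number $X$ of other packets at a given pair is a sum of independent indicators with mean at most $Rc$. Therefore
$$
\Pr[X\ge c]\le R^c\,E[R^{-X}]\le R^ce^{c(1-R)}=e^{-cI(R)} .
$$
By~(\ref{eq:cond}), each packet is rejected with probability at most $\delta/4$. So the number $Z_e$ of rejected packets that need channel $e$ has mean at most $\delta C/4$.

Removing a packet from a pair, or adding it to one, changes the status of at most $c$ other packets. Hence changing one release step changes $Z_e$ by at most $cd+1\le2cd$. There are at most $mC$ packets. The bounded differences inequality~\cite{McDiarmid} states that a function of $N$ independent variables, each of which can change it by at most $\beta$, exceeds its mean by $u$ with probability at most $\exp(-2u^2/(N\beta^2))$. Thus
$$
\Pr[Z_e>\delta C/2]\le\exp\left(-\frac{\delta^2C}{32mc^2d^2}\right)\le\frac1{2m}.
$$
With probability at least $1/2$, all channels meet the bound.
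\end{proof}

\begin{proofof}{Theorem~\ref{t:upper}}
Divide time into frames of $W=\max\{w,\lceil4dmC_*/\delta\rceil\}$ steps. The packets injected in one frame are sent in the next, in rounds $i=0,1,\dots$. Let $C_i=(\delta/2)^ircW$. Before round $i$ the unsent packets have congestion at most $C_i$. If $C_i\ge C_*$, we release the subset given by Lemma~\ref{l:round} and wait for its delivery. This takes at most $C_i/(Rc)+d$ steps. Once $C_i<C_*$, fewer than $mC_*$ packets remain, and we send them one at a time.

There are at most $1+\log_2W$ rounds. The total time is therefore at most
$$
\frac{(1-\delta)W}{1-\delta/2}+d(1+\log_2W)+dmC_* .
$$
The first term is at most $(1-\delta/2)W$, and the third is at most $\delta W/4$. The second is at most $2d\sqrt W\le\delta W/4$, because $W\ge64d^2/\delta^2$. So the work fits in one frame, and no delay exceeds $2W$.
\end{proofof}

To match Theorem~\ref{t:lower}, fix $r$ and $\eta$ and choose $R\in(r,1)$ with $(1+\eta)I(R)>I(r)$. If $c\ge(1+\eta)\ln d/I(r)$, the left side of~(\ref{eq:cond}) tends to $0$ as $d$ grows. This establishes the threshold~(\ref{eq:threshold}).

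For fixed $c$, take $R=2r$ and use $e^{-I(R)}\le eR$. Condition~(\ref{eq:cond}) then holds for all $r\le(8d)^{-1/c}/(2e)$. In the other direction, Theorem~\ref{t:fixed} gives instability at a rate $O(d^{-1/(c+7)})$.

\paragraph{Remarks.}
The assignment in Lemma~\ref{l:round} can be found deterministically by exhaustive search, or in expected polynomial time by repeated sampling. The delay bound holds with certainty in both cases.

Theorem~\ref{t:upper} also applies to parallel links with separate queues, provided that the coordinator may choose a packet's link at each hop. It gives distinct links to the packets that use the same channel in the same step.

\section{Pacing for FIFO}
\label{s:fifo}

Let $c=1$, and let FIFO break ties by a fixed order on the paths. Bramson~\cite{Bramson} proved that a FIFO fluid network is stable if each station has load below $1$ and serves all of its classes at the same mean rate. By the usual passage to fluid limits~\cite{Chen}, this has the following consequence. Suppose the network starts empty, and $\lfloor\nu_Pt\rfloor$ packets are released on each path $P$ during the first $t$ steps, for all $t$. If $\sum_{P\ni e}\nu_P<1$ for every link $e$, then the network holds $o(t)$ packets at time $t$.

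\begin{theorem}\label{t:fifo}
For every network with $c=1$, every $w$ and every $r<1$, some on-line pacing policy makes FIFO stable for all $(w,r)$-admissible injections.
\end{theorem}
\begin{proof}
Let $q$ be the number of simple paths of length at most $d$. Let $R=(1+r)/2$ and $\gamma=(1-r/R)/(2dq)$. We use frames of length $W\ge w$, and set $T=\lceil rW/R\rceil$. Suppose that $N_P$ packets were injected for path $P$ in the previous frame. Round $N_P/T$ down to a multiple $\nu_P$ of $\gamma$. Release these packets at rate $\nu_P$ for $T$ steps, and then release the rest of them.

The rates load each link to at most $R$, and they come from a finite set of vectors that does not depend on $W$. If the frame starts with an empty network, then after the last release the network holds at most $q(\gamma T+1)+o(W)$ packets. At least one of them moves in each step. They are thus delivered in a further $(1-r/R)W/2+o(W)$ steps. For large $W$ the network is empty again when the frame ends, so all delays are at most $2W$.
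\end{proof}

In particular, pacing repairs the FIFO example of~\cite{AFGZ}, which routing cannot repair. This argument gives no explicit bound on $W$.

\section{Conclusions}

For given paths and shared queues, we have determined asymptotically how many parallel links the sources need in order to make every greedy protocol stable. It is the same number that they need in order to avoid queueing altogether.

Several questions remain. Our lower bound uses a specially designed protocol, and we do not know whether Nearest-To-Go or LIFO defeats pacing. It also does not cover sources that choose routes as well as release times, or that choose among separately queued links at every hop. Finally, for $c=1$ the critical rate lies between $\Omega(1/d)$ and $O(d^{-1/8})$, and its exponent is open.

\end{document}
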